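\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ND}{\mathcal{ND}}
\newcommand{\RT}{\mathcal{RT}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the $1+H/\delta$ Estimate for Overlapping Schwarz
Methods in $\bm H(\curl;\Omega)$ and $\bm H(\dv;\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Liang, Xu and Zhang proved that, on a convex domain, the two-level additive
overlapping Schwarz methods for N\'ed\'elec and Raviart--Thomas elements have
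condition numbers at most $C(1+H/\delta)$. Here the subdomains are the elements
of a quasi-uniform coarse mesh of size $H$, enlarged by layers of width $\delta$
and colored with a bounded number of colors. We give a shorter proof. We cut off
a regular decomposition at the continuous level and then apply the canonical
interpolation operator. No discrete Helmholtz or discrete regular decomposition
is needed, nor is the estimate for scalar problems. The proof covers
shape-regular simplicial elements of any fixed order on Lipschitz polygons and
polyhedra, with homogeneous essential boundary conditions.

\medskip
\noindent{\bf Keywords:} Maxwell equations, N\'ed\'elec elements,
Raviart--Thomas elements, regular decomposition, overlapping Schwarz methods.

\section{Introduction}

A two-level overlapping Schwarz preconditioner combines a coarse solve with
independent solves on overlapping subdomains. A thin overlap makes the local
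problems cheaper but slows the iteration. It therefore matters how the condition
number grows with the ratio of the subdomain size $H$ to the overlap $\delta$.
For scalar second order elliptic problems, Dryja and Widlund \cite{DW} obtained
the bound $C(1+H/\delta)$, and Brenner \cite{Brenner} showed that it cannot be
improved.

For $\bm H(\curl;\Omega)$ and $\bm H(\dv;\Omega)$ on convex domains, the bounds
of Toselli \cite{Toselli} and of Hiptmair and Toselli \cite{HT} are quadratic in
$H/\delta$. Pasciak and Zhao \cite{PZ} treated $\bm H(\curl;\Omega)$ on nonconvex
polyhedra by means of a regular decomposition. The linear bound is due to Liang,
Xu and Zhang \cite{LXZ}. They start from the discrete Helmholtz decomposition and
apply the scalar theorem to the gradient part. They compare the other part with
an exactly divergence-free field, which lies in $\bm H^1(\Omega)$ by convexity,
and they study the coarse $\bm L^2$-projection of that field. Oh and Zhang
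\cite{OZ} later proved the linear bound on domains of general shape and topology,
for lowest order elements with natural boundary conditions. They use the discrete
regular decomposition of Hiptmair and Pechstein \cite{HP}, built on the cochain
projections of \cite{FW}. They estimate three families of local components, one
of them again by the scalar theorem.

Both proofs first split a finite element field into finite element parts, and
then localize each part. The idea of this paper is that the parts need not be
discrete. After a coarse field has been subtracted, the continuous regular
decomposition writes the remainder as $\bm e=\nabla\phi+\bm\psi$. With a
piecewise linear partition of unity $\{\theta_i\}$, our local components are the
canonical interpolants of
\[
 \nabla(\theta_i\phi)+\theta_i\bm\psi\;=\;\theta_i\bm e+\phi\nabla\theta_i .
\]
The left side shows that the gradient part contributes nothing to the curl. The
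right side shows that the field can be interpolated: on each fine element
$\nabla\phi=\bm e-\bm\psi$ is in $\bm H^1$, so the field is in $\bm H^2$ there.
One estimate on a fine element and one boundary layer inequality then prove the
theorem. For $\bm H(\curl;\Omega)$ we quote only standard facts about Sobolev
spaces and about the canonical and Scott--Zhang interpolants.

The ingredients have earlier sources. Cutting off a potential rather than its
gradient is common to the vector field analyses above. The elementwise gain of
regularity of a potential is used in \cite{Hiptmair} to estimate edge
interpolation errors. The boundary layer inequality goes back to \cite{DW}, and
its use on single coarse elements is an idea of \cite{LXZ}; we prove it by a
dilation. Our contribution is to localize before discretizing, which removes the
discrete decomposition and all the estimates attached to it.

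Section 2 contains the model problem and the preliminaries. Section 3 states and
proves the estimate in $\bm H(\curl;\Omega)$, Section 4 carries the proof over to
$\bm H(\dv;\Omega)$, and Section 5 concludes.

\section{Model problems and preliminaries}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polygon
or polyhedron. We write $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for the norm and
seminorm of $H^m(D)$, omit $D$ when $D=\Omega$, and use bold letters for vector
fields. For $d=2$, the curl of a vector field and the cross product are scalars.
The space $\bm H_0(\curl;\Omega)$ consists of the $\bm L^2$ fields with square
integrable curl and zero tangential trace. Given $\bm f\in\bm L^2(\Omega)$, the
model problem is to find $\bm u\in\bm H_0(\curl;\Omega)$ such that
\[
 a_{\curl}(\bm u,\bm v):=(\curl\bm u,\curl\bm v)_0+(\bm u,\bm v)_0=(\bm f,\bm v)_0
 \qquad\forall\,\bm v\in\bm H_0(\curl;\Omega).
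\]
The energy norm is $\|\cdot\|_{\curl}$, and its restriction to a set $D$ is
$\|\cdot\|_{\curl,D}$.

Let $\T_h$ be a conforming shape-regular simplicial mesh of $\Omega$, and let
$\ND_{h,0}\subset\bm H_0(\curl;\Omega)$ be the N\'ed\'elec space of a fixed order
$k$, of either kind \cite{N1,N2}. The operator $A_h$ on $\ND_{h,0}$ is given by
$(A_h\bm w,\bm v)_0=a_{\curl}(\bm w,\bm v)$. The notation $X\lesssim Y$ means
$X\le CY$, where $C$ depends only on $\Omega$, $k$, the shape regularity of the
meshes, the quasi-uniformity of the coarse mesh, and the constants $c_0$ and
$N_0$ of Section 3.

On a shape-regular simplex $T$ of diameter $h_T$ we use the scaled norms
\[
 [v]_{m,T}:=\sum_{j=0}^m h_T^{\,j}\,|v|_{j,T},\qquad m=1,2.
\]
For polynomials of bounded degree, the inverse inequality reads
\begin{equation}\label{inverse}
 [v]_{m,T}\lesssim\|v\|_{0,T}.
\end{equation}

Let $\Pi_E$ and $\Pi_F$ be the canonical N\'ed\'elec and Raviart--Thomas
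interpolants on $T$. We recall their basic properties; see
\cite[Section 3]{Hiptmair} or \cite[Section 5]{AFW}. They are projections onto
the local spaces, which contain the constants. With matching degrees,
$\curl\Pi_E=\Pi_F\curl$ and $\dv\Pi_F=\pi\dv$, where $\pi$ is the
$L^2(T)$-projection onto a space of polynomials. For $d=2$ the first relation is
$\curl\Pi_E=\pi\curl$. The moments defining $\Pi_E$ are bounded on
$\bm H^2(T)\subset\bm C(\overline T)$, and those defining $\Pi_F$ are bounded on
$\bm H^1(T)$ by the trace theorem. Scaling from the reference simplex and the
commuting relations therefore give
\begin{align}
 \|\Pi_E\bm v\|_{0,T}&\lesssim[\bm v]_{2,T}, &
 \|\curl\Pi_E\bm v\|_{0,T}&\lesssim[\curl\bm v]_{1,T} &&
 \forall\,\bm v\in\bm H^2(T),\label{PiE}\\
 \|\Pi_F\bm v\|_{0,T}&\lesssim[\bm v]_{1,T}, &
 \|\dv\Pi_F\bm v\|_{0,T}&\le\|\dv\bm v\|_{0,T} &&
 \forall\,\bm v\in\bm H^1(T).\label{PiF}
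\end{align}
Let $\Pi_{E,h}$ denote $\Pi_E$ applied on each element of $\T_h$. The edge and
face moments involve only tangential traces. Hence $\Pi_{E,h}\bm v\in\ND_{h,0}$
whenever $\bm v\in\bm H_0(\curl;\Omega)$ is in $\bm H^2$ on each element.

The following regular decomposition is classical (cf.\ \cite{Hiptmair,PZ}) and
involves no mesh. We include a version of the usual proof by extension.

\begin{lemma}\label{regular}
Every $\bm u\in\bm H_0(\curl;\Omega)$ can be written as $\bm u=\nabla p+\bm z$
with $p\in H^1_0(\Omega)$, $\bm z\in\bm H^1_0(\Omega)$ and
$\|p\|_1+\|\bm z\|_1\lesssim\|\bm u\|_{\curl}$.
\end{lemma}

\begin{proof}
Extend $\bm u$ by zero to a field in $\bm H(\curl;\mathbb R^d)$ and put
$\bm w=(1-\Delta)^{-1}\bm u$. The Fourier transform gives
$\|\bm w\|_{2,\mathbb R^d}+\|\curl\bm w\|_{2,\mathbb R^d}\lesssim\|\bm u\|_{\curl}$.
Thus $\bm u=\nabla p'+\bm z'$, where $p'=-\dv\bm w$ and
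$\bm z'=\bm w+\curl\curl\bm w$ have $H^1(\mathbb R^d)$ norms
$\lesssim\|\bm u\|_{\curl}$. (For $d=2$ the outer curl is
$(\partial_2,-\partial_1)$.) On $G=\mathbb R^d\setminus\overline\Omega$ we have
$\nabla p'=-\bm z'$, so $\|p'\|_{2,G}\lesssim\|\bm u\|_{\curl}$. Since
$\partial G$ is compact and Lipschitz, $p'|_G$ has an extension $q$ with
$\|q\|_{2,\mathbb R^d}\lesssim\|p'\|_{2,G}$ \cite[Chapter VI, Theorem 5]{Stein}.
Then $p=p'-q$ and $\bm z=\bm z'+\nabla q$ are $H^1$ on $\mathbb R^d$, vanish on
$G$, and have the stated properties.
\end{proof}

\section{Overlapping Schwarz methods in $\bm H(\curl;\Omega)$}

Let $\T_h$ be a refinement of a conforming, shape-regular and quasi-uniform
simplicial mesh $\T_H=\{\Omega_i\}_{i=1}^N$ whose largest element diameter is
$H$. Each $\Omega_i$ is enlarged by a layer of width comparable to $\delta$. That
is, $\Omega_i'$ is the interior of a union of closed fine elements and, for a
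fixed $c_0\ge1$,
\begin{equation}\label{overlap}
 \{x\in\Omega:\dist(x,\Omega_i)<\delta\}\subset\Omega_i'
 \subset\{x\in\Omega:\dist(x,\Omega_i)\le c_0\delta\}.
\end{equation}
The coarse and local spaces are
\[
 \bm V_0:=\ND_{H,0}\subset\ND_{h,0},\qquad
 \bm V_i:=\{\bm v\in\ND_{h,0}:\bm v=\bm0\text{ outside }\Omega_i'\},
 \quad 1\le i\le N.
\]
Let $Q_i$ be the $\bm L^2$-projection onto $\bm V_i$, and define $A_i$ on
$\bm V_i$ by $(A_i\bm w,\bm v)_0=a_{\curl}(\bm w,\bm v)$. The additive Schwarz
preconditioner is
\begin{equation}\label{B}
 B_h^{-1}=\sum_{i=0}^N A_i^{-1}Q_i .
\end{equation}

\begin{assumption}\label{colors}
The subdomains $\Omega_1',\dots,\Omega_N'$ fall into at most $N_0$ classes
(colors), each of which consists of pairwise disjoint sets.
\end{assumption}

We use the usual partition of unity \cite[Lemma 3.4]{TW}. It consists of
continuous functions $\theta_i$, linear on each fine element, with
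\begin{equation}\label{theta}
 0\le\theta_i\le1,\qquad \sum_{i=1}^N\theta_i=1,\qquad
 \operatorname{supp}\theta_i\subset\overline{\Omega_i'},\qquad
 |\nabla\theta_i|\lesssim\delta^{-1}.
\end{equation}
One may take the nodal interpolants of $\rho_i/\sum_j\rho_j$, where
$\rho_i=\max\{0,\delta-\dist(\cdot,\Omega_i)\}$. Put
\[
 \Gamma_\delta:=\bigcup_{K\in\T_H}
 \{x\in\overline K:\dist(x,\partial K)\le c_0\delta\}.
\]
By \eqref{overlap}, only $\theta_j$ is nonzero on
$\Omega_j\setminus\Gamma_\delta$, and so it equals $1$ there. Hence every
$\nabla\theta_i$ vanishes outside $\Gamma_\delta$.

We state the main result now and prove it at the end of the section.

\begin{theorem}\label{main}
In the setting above, and under Assumption \ref{colors}, every
$\bm v_h\in\ND_{h,0}$ satisfies
\begin{equation}\label{mainest}
 \frac{a_{\curl}(\bm v_h,\bm v_h)}{C_1(1+H/\delta)}
 \le a_{\curl}(B_h^{-1}A_h\bm v_h,\bm v_h)
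 \le (N_0+1)\,a_{\curl}(\bm v_h,\bm v_h).
\end{equation}
The constant $C_1$ depends only on $\Omega$, $k$, $c_0$, $N_0$, the shape
regularity of the two meshes and the quasi-uniformity of $\T_H$. In particular,
it does not depend on $h$, $H$ or $\delta$.
\end{theorem}

\begin{remark}
For convex $\Omega$ and quasi-uniform $\T_h$, this is \cite[Theorem 3.1]{LXZ}.
Neither restriction is used below.
\end{remark}

We need two lemmas, which concern only the coarse mesh. For a scalar or vector
function $v$ that is $H^1$ on each coarse element, set
\[
 \|v\|_H^2:=\sum_{K\in\T_H}\big(H^{-2}\|v\|_{0,K}^2+|v|_{1,K}^2\big).
\]
Since $H\le\operatorname{diam}\Omega$, we have
$\sum_K\|v\|_{1,K}^2\lesssim\|v\|_H^2$. Let $J$ be the Scott--Zhang operator
\cite{SZ} from $H_0^1(\Omega)$ onto its subspace of piecewise linear functions on
$\T_H$, applied to vector fields componentwise. It satisfies
\begin{equation}\label{SZ}
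 \|v-Jv\|_H+|Jv|_1\lesssim|v|_1\qquad\forall\,v\in H_0^1(\Omega).
\end{equation}

\begin{lemma}\label{coarse}
If $\bm z\in\bm H^1_0(\Omega)$, then
$\|\bm z-\Pi_{E,H}J\bm z\|_H\lesssim|\bm z|_1$.
\end{lemma}

\begin{proof}
Let $\bm c$ be the mean of $J\bm z$ on $K\in\T_H$. As $\Pi_E\bm c=\bm c$, the
bounds \eqref{inverse} and \eqref{PiE} give
\[
 [J\bm z-\Pi_EJ\bm z]_{1,K}\lesssim\|(I-\Pi_E)(J\bm z-\bm c)\|_{0,K}
 \lesssim\|J\bm z-\bm c\|_{0,K}\lesssim H|J\bm z|_{1,K}.
\]
Divide by $H$, square, sum over $K$, and use \eqref{SZ}.
\end{proof}

\begin{lemma}\label{layer}
If $v$ is $H^1$ on each coarse element, then
$\|v\|_{0,\Gamma_\delta}^2\lesssim\delta H\,\|v\|_H^2$.
\end{lemma}

\begin{proof}
Fix $K\in\T_H$, with inradius $r\gtrsim H$, and place the origin at its incenter.
Then $tK=\{x\in K:\dist(x,\partial K)>(1-t)r\}$ for $0<t\le1$. By density we may
take $v$ smooth on $\overline K$. Let
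$F(t)=\|v\|_{0,tK}^2=t^d\int_K|v(ty)|^2\,dy$. Differentiation gives
\[
 tF'(t)=\int_{tK}\big(d\,|v|^2+2\,v\cdot(x\cdot\nabla)v\big)
 \le (d+1)\|v\|_{0,K}^2+H^2|v|_{1,K}^2=:M.
\]
Put $\varepsilon=c_0\delta/r$. If $\varepsilon\le1/2$, then
$\|v\|_{0,K\cap\Gamma_\delta}^2=F(1)-F(1-\varepsilon)\le2\varepsilon M$. If
$\varepsilon>1/2$, the same bound holds because $\|v\|_{0,K}^2\le M$. Since
$\varepsilon\lesssim\delta/H$, summing over $K$ proves the lemma.
\end{proof}

We now decompose a given $\bm u_h\in\ND_{h,0}$. Write $\bm u_h=\nabla p+\bm z$ by
Lemma \ref{regular}, and set
\begin{equation}\label{u0}
 \bm u_0:=\nabla Jp+\Pi_{E,H}J\bm z\in\bm V_0,\qquad
 \phi:=p-Jp,\qquad \bm\psi:=\bm z-\Pi_{E,H}J\bm z .
\end{equation}
Then $\phi\in H_0^1(\Omega)$, $\bm\psi\in\bm H_0(\curl;\Omega)$, and
$\bm e:=\bm u_h-\bm u_0=\nabla\phi+\bm\psi$ belongs to $\ND_{h,0}$. By \eqref{SZ}
and Lemmas \ref{regular} and \ref{coarse},
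\begin{equation}\label{small}
 \|\bm e\|_{\curl}\lesssim\|\phi\|_H+\|\bm\psi\|_H\lesssim\|\bm u_h\|_{\curl}.
\end{equation}
On each $\tau\in\T_h$ we have $\nabla\phi=\bm e-\bm\psi\in\bm H^1(\tau)$, so
$\phi\in H^2(\tau)$. For $1\le i\le N$ define
\begin{equation}\label{ui}
 \bm v_i:=\nabla(\theta_i\phi)+\theta_i\bm\psi=\theta_i\bm e+\phi\nabla\theta_i,
 \qquad \bm u_i:=\Pi_{E,h}\bm v_i .
\end{equation}
The first expression shows that $\bm v_i\in\bm H_0(\curl;\Omega)$ and, because
$\curl\bm\psi=\curl\bm e$, that
\begin{equation}\label{curlv}
 \curl\bm v_i=\theta_i\curl\bm e+\nabla\theta_i\times\bm\psi .
\end{equation}
The second shows that $\bm v_i$ is in $\bm H^2$ on each fine element, that it
vanishes outside $\Omega_i'$, and that $\sum_{i=1}^N\bm v_i=\bm e$. Hence
$\bm u_i$ is well defined and lies in $\bm V_i$, and
$\sum_{i=0}^N\bm u_i=\bm u_0+\Pi_{E,h}\bm e=\bm u_h$.

\begin{theorem}\label{stable}
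Under Assumption \ref{colors}, the decomposition \eqref{u0}, \eqref{ui} satisfies
\[
 \sum_{i=0}^N\|\bm u_i\|_{\curl}^2\lesssim
 \Big(1+\frac H\delta\Big)\|\bm u_h\|_{\curl}^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{small},
$\|\bm u_0\|_{\curl}=\|\bm u_h-\bm e\|_{\curl}\lesssim\|\bm u_h\|_{\curl}$.

Fix $i\ge1$ and a fine element $\tau\subset\Omega_i'$, and let $g$ be the
constant value of $|\nabla\theta_i|$ on $\tau$. Since $\theta_i$ is linear on
$\tau$ with values in $[0,1]$, we have $gh_\tau\lesssim1$. Apply \eqref{PiE} to
$\bm v_i$, insert \eqref{ui} and \eqref{curlv}, and use \eqref{inverse} for the
polynomials $\theta_i\bm e$ and $\theta_i\curl\bm e$. This gives
\begin{align*}
 \|\bm u_i\|_{\curl,\tau}
 &\lesssim\|\bm e\|_{\curl,\tau}+g\,[\phi]_{2,\tau}+g\,[\bm\psi]_{1,\tau}\\
 &\lesssim\|\bm e\|_{\curl,\tau}+[\nabla\phi]_{1,\tau}+|\bm\psi|_{1,\tau}
   +g\big(\|\phi\|_{0,\tau}+\|\bm\psi\|_{0,\tau}\big)\\
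 &\lesssim\|\bm e\|_{\curl,\tau}+\|\bm\psi\|_{1,\tau}
   +g\big(\|\phi\|_{0,\tau}+\|\bm\psi\|_{0,\tau}\big).
\end{align*}
The second line uses $gh_\tau\lesssim1$. The third uses
$\nabla\phi=\bm e-\bm\psi$ and \eqref{inverse} for $\bm e$.

Each $\tau$ lies in at most $N_0$ of the $\Omega_i'$. Moreover
$g\lesssim\delta^{-1}$, and $g=0$ unless $\tau\subset\Gamma_\delta$. Squaring,
summing, and applying Lemma \ref{layer} and \eqref{small}, we obtain
\[
 \sum_{i=1}^N\|\bm u_i\|_{\curl}^2
 \lesssim\|\bm e\|_{\curl}^2+\|\bm\psi\|_H^2
 +\delta^{-2}\big(\|\phi\|_{0,\Gamma_\delta}^2+\|\bm\psi\|_{0,\Gamma_\delta}^2\big)
 \lesssim\Big(1+\frac H\delta\Big)\|\bm u_h\|_{\curl}^2 .\qedhere
\]
\end{proof}

The main result follows by the standard Schwarz argument \cite[Chapter 2]{TW}.

\begin{proof}[Proof of Theorem \ref{main}]
The operator $P_i=A_i^{-1}Q_iA_h$ is the $a_{\curl}$-orthogonal projection onto
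$\bm V_i$, so the middle term of \eqref{mainest} equals
$S:=\sum_{i=0}^N\|P_i\bm v_h\|_{\curl}^2$. Local spaces of one color are mutually
orthogonal. Hence each color, as well as the coarse space, contributes at most
$\|\bm v_h\|_{\curl}^2$ to $S$, which is the upper bound. For the lower bound,
write $\bm v_h=\sum_{i=0}^N\bm u_i$ as in Theorem \ref{stable}. Then
\[
 \|\bm v_h\|_{\curl}^2=\sum_{i=0}^Na_{\curl}(P_i\bm v_h,\bm u_i)
 \le S^{1/2}\Big(\sum_{i=0}^N\|\bm u_i\|_{\curl}^2\Big)^{1/2}
 \lesssim S^{1/2}\Big(1+\frac H\delta\Big)^{1/2}\|\bm v_h\|_{\curl}.\qedhere
\]
\end{proof}

\section{Extension to $\bm H(\dv;\Omega)$}

Let $\bm H_0(\dv;\Omega)$ be the space of $\bm L^2$ fields with square integrable
divergence and zero normal trace. The model problem is now posed with
\[
 a_{\dv}(\bm u,\bm v):=(\dv\bm u,\dv\bm v)_0+(\bm u,\bm v)_0 ,
\]
whose energy norm is $\|\cdot\|_{\dv}$. Let
$\RT_{h,0}\subset\bm H_0(\dv;\Omega)$ be the Raviart--Thomas space of order $k$.
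The elementwise interpolant $\Pi_{F,h}$ maps every field of $\bm H_0(\dv;\Omega)$
that is in $\bm H^1$ on each element into $\RT_{h,0}$. We keep the meshes and
subdomains of Section 3. Put $\bm W_0:=\RT_{H,0}$, and let $\bm W_i$ consist of
the fields of $\RT_{h,0}$ that vanish outside $\Omega_i'$. For $d=2$, rotating
the fields by a right angle gives the problem of Section 3. In the construction
and proof below we therefore take $d=3$.

\begin{lemma}\label{regulardiv}
Every $\bm u\in\bm H_0(\dv;\Omega)$ can be written as $\bm u=\curl\bm p+\bm z$
with $\bm p,\bm z\in\bm H_0^1(\Omega)$ and
$\|\bm p\|_1+\|\bm z\|_1\lesssim\|\bm u\|_{\dv}$.
\end{lemma}

\begin{proof}
This known result follows from two facts about bounded Lipschitz domains
\cite[Section 1 and Theorem 1.1]{CM}. First, an $L^2$ function of mean zero, such
as $\dv\bm u$, is the divergence of some $\bm z_1\in\bm H_0^1(\Omega)$. Second, a
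divergence-free field of $\bm H_0(\dv;\Omega)$, such as $\bm u-\bm z_1$, is the
curl of a field in $\bm H_0^1(\Omega)$ plus a field in
$\bm C^\infty(\mathbb R^3)$ supported in $\overline\Omega$. So the bounded map
$(\bm p,\bm z)\mapsto\curl\bm p+\bm z$ is onto $\bm H_0(\dv;\Omega)$, and the
open mapping theorem gives the estimate.
\end{proof}

For $\bm u_h\in\RT_{h,0}$, write $\bm u_h=\curl\bm p+\bm z$ by this lemma and set
\begin{equation}\label{u0div}
 \bm u_0:=\curl J\bm p+\Pi_{F,H}J\bm z,\qquad
 \bm\phi:=\bm p-J\bm p,\qquad \bm\psi:=\bm z-\Pi_{F,H}J\bm z .
\end{equation}
The field $\curl J\bm p$ lies in $\bm H_0(\dv;\Omega)$ and is constant on each
coarse element, so $\bm u_0\in\bm W_0$. Let
$\bm e:=\bm u_h-\bm u_0=\curl\bm\phi+\bm\psi$. The proof of Lemma \ref{coarse}
applies to $\Pi_{F,H}$, with \eqref{PiF} in place of \eqref{PiE}. Therefore
\begin{equation}\label{smalldiv}
 \|\bm e\|_{\dv}\lesssim\|\bm\phi\|_H+\|\bm\psi\|_H\lesssim\|\bm u_h\|_{\dv}.
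\end{equation}
For $1\le i\le N$ define
\begin{equation}\label{uidiv}
 \bm v_i:=\curl(\theta_i\bm\phi)+\theta_i\bm\psi
 =\theta_i\bm e+\nabla\theta_i\times\bm\phi,\qquad
 \bm u_i:=\Pi_{F,h}\bm v_i .
\end{equation}
By the first expression, $\bm v_i\in\bm H_0(\dv;\Omega)$ and
$\dv\bm v_i=\theta_i\dv\bm e+\nabla\theta_i\cdot\bm\psi$. By the second,
$\bm v_i$ is in $\bm H^1$ on each fine element and vanishes outside $\Omega_i'$,
and $\sum_{i=1}^N\bm v_i=\bm e$. Thus $\bm u_i\in\bm W_i$ and
$\sum_{i=0}^N\bm u_i=\bm u_h$.

\begin{theorem}\label{stablediv}
Under Assumption \ref{colors}, the decomposition \eqref{u0div}, \eqref{uidiv}
satisfies
\[
 \sum_{i=0}^N\|\bm u_i\|_{\dv}^2\lesssim
 \Big(1+\frac H\delta\Big)\|\bm u_h\|_{\dv}^2 .
\]
Consequently, \eqref{mainest} holds on $\RT_{h,0}$ with $a_{\dv}$ in place of
$a_{\curl}$, when $A_h$ and the preconditioner \eqref{B} are built from $a_{\dv}$
and the spaces $\bm W_i$.
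\end{theorem}

\begin{proof}
The bound for $\bm u_0$ follows from \eqref{smalldiv}. With $\tau$ and $g$ as in
the proof of Theorem \ref{stable}, the bounds \eqref{PiF}, \eqref{inverse} and
$gh_\tau\lesssim1$ give
\begin{align*}
 \|\bm u_i\|_{\dv,\tau}
 &\lesssim\|\bm e\|_{\dv,\tau}+g\,[\bm\phi]_{1,\tau}+g\,\|\bm\psi\|_{0,\tau}\\
 &\lesssim\|\bm e\|_{\dv,\tau}+|\bm\phi|_{1,\tau}
 +g\big(\|\bm\phi\|_{0,\tau}+\|\bm\psi\|_{0,\tau}\big).
\end{align*}
Square and sum as before, and apply Lemma \ref{layer} and \eqref{smalldiv}. The
proof of Theorem \ref{main} then gives the last assertion.
\end{proof}

\section{Conclusions}

The bound $C(1+H/\delta)$ of Liang, Xu and Zhang follows from the continuous
regular decomposition, one estimate on a fine element and one boundary layer
inequality on a coarse element. Once the regular decomposition of a finite
element field has been cut off, it is smooth enough on each element for the
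canonical interpolant, so no discrete decomposition has to be constructed. The
same argument serves N\'ed\'elec and Raviart--Thomas elements of any fixed order
with homogeneous essential boundary conditions, and it does not require the
Lipschitz polygon or polyhedron to be convex.

\end{document}
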